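# The precision of local reductions from parity games to simple stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Fijalkow reduce parity games to simple stochastic games by giving each vertex a small probability of ending the play. With $n$ vertices, these probabilities go down to $2^{-\Theta(n)}$. We ask whether memory can replace this precision. We study local reductions, which replace each vertex by a gadget that depends neither on the edges nor on the owners of the vertices. Each gadget passes one of $S$ memory states to the next. A reduction has precision $k$ if it withstands a perturbation of $2^{-k}$ per move. We prove that polynomial memory forces $k\ge n^{\Omega(1)}$, and forces $k\ge n^{1-o(1)}$ if at most one player moves inside the gadgets. For $\log^3 n\le k\le 2^{\sqrt{\log n}}$, the least memory of a local reduction is $n^{\Theta(\log n/\log k)}$. The upper bound comes from a new reduction, in which the players bet on priorities that are not stored.

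**Keywords.** *Parity games, simple stochastic games, reductions, separating automata.*

## 1 Introduction

**Parity games and simple stochastic games.** In a parity game, Eve and Adam move a token on a graph forever. The winner is determined by the most significant priority that recurs. In a simple stochastic game [7] some moves are random, and Eve wants to reach a winning sink. To translate the first kind of game into the second, one has to express an order of significance by numbers.

**Escape probabilities.** Chatterjee and Fijalkow [4] give a particularly simple translation. Whenever the token enters a vertex, the play ends with a small probability, in favour of the player whom that vertex's priority favours. The probabilities decrease geometrically with significance. They have short exponents, but written in binary they take $\Theta(n)$ digits, and a play may last for exponential time. The classical route through mean-payoff and discounted games [12, 17] also uses numbers of exponential magnitude.

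**Memory.** The gadgets of [4] remember nothing. At the other extreme, separating automata [2, 3] avoid exponential numbers by using $n^{O(\log n)}$ states. We ask what lies in between. For example, could polynomially many states make quasi-polynomially small probabilities sufficient?

We consider *local reductions*, which include both constructions. A gadget may be any stopping stochastic game, of any size. It is fixed before the edges and owners are known, and communicates with the next gadget through one of $S$ states. The reduction is *one-sided* if at most one player moves inside the gadgets. It has *precision $k$* if it remains correct when every move hands the game to the loser with probability $2^{-k}$.

**Our results.** For large $n$, we prove the following.

1. Every local reduction of precision $k\le n^{1/10}$ has memory $n^{\Omega(\log n/\log(k\log n))}$ (Theorem 1). Hence, with polynomial memory and values bounded away from $1/2$, some plays have expected length $2^{n^{\Omega(1)}}$.
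2. Every one-sided local reduction with polynomial memory needs precision $n^{1-o(1)}$ (Theorem 2). In this class, the memoryless reduction of [4] is nearly optimal.
3. The first bound is tight, up to a constant factor in the exponent, for $\log^3 n\le k\le2^{\sqrt{\log n}}$ (Theorems 3 and 4). At the top of this range, memory $n^{O(\sqrt{\log n})}$ suffices, whereas one-sided reductions need $n^{\Omega(\log n/\log\log n)}$.

The lower bounds carry over to the weights in local reductions to mean-payoff games, and to the number of priorities in local reductions to parity games (Theorem 5).

## 2 Definitions

We write $[n]=\{1,\dots,n\}$, and $\log$ for the binary logarithm. Inequalities, minima and maxima of vectors are coordinatewise. A scalar also denotes the corresponding constant vector.

**Parity games.** An *$n$-game* is a directed graph on a subset of $[n]$, in which each vertex has a successor and belongs to Eve or Adam. Eve wins a play if the largest vertex visited infinitely often is even. Sorting by priority turns any parity game with at most $n/2$ vertices into an $n$-game, as in [4]. From each vertex, one player has a positional winning strategy [10].

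**Simple stochastic games.** These games also have random vertices, and two sinks $\mathsf{win}$ and $\mathsf{lose}$. The *value* of a vertex is the probability of reaching $\mathsf{win}$ under optimal play. Suppose that a sink is reached almost surely under all strategies. Then the values are the unique solution of the equations that take a maximum at Eve's vertices, a minimum at Adam's, and an average at random vertices [7].

**Local reductions.** A *local reduction* $\mathfrak L$ for $n$-games consists of a finite set $Q$ of states, an initial state $q_0$, and a *gadget* $H_v$ for each $v\in[n]$. A gadget is a finite stochastic arena with the two sinks, and with an entry and an exit for each state. Under all strategies, it reaches an exit or a sink almost surely.

For an $n$-game $G$, the game $\mathfrak L(G)$ contains the gadgets of the vertices of $G$. Exit $q$ of $H_u$ is called $(u,q)$ and is given to the owner of $u$. It has an edge to entry $q$ of $H_v$ for each edge $(u,v)$ of $G$.

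The *memory* of $\mathfrak L$ is $S=|Q|$. We call $\mathfrak L$ *one-sided* if one of the players owns no vertex inside the gadgets, exits aside.

**Precision.** Let $k\ge1$ be an integer and $\eta=2^{-k}$. In the game $\mathfrak L^-(G)$, each move into a gadget is diverted to $\mathsf{lose}$ with probability $\eta$. In $\mathfrak L^+(G)$, it is diverted to $\mathsf{win}$ with probability $\eta$. We say that $\mathfrak L$ has *precision $k$* if, for every $n$-game $G$ and every vertex $v$:

- if Eve wins from $v$, then $(v,q_0)$ has value greater than $1/2$ in $\mathfrak L^-(G)$;
- if Adam wins from $v$, then $(v,q_0)$ has value less than $1/2$ in $\mathfrak L^+(G)$.

Precision $k$ implies precision $k+1$, and implies that the unperturbed reduction is correct. The next property gives a converse.

**Property 1.** *Suppose that, for all $G$ and $v$, the winner of $G$ from $v$ wins $\mathfrak L(G)$ from $(v,q_0)$ with probability at least $1/2+\varepsilon$. Suppose also that the expected number of gadgets entered is at most $T$ under all strategies. Then $\mathfrak L$ has precision $k$ whenever $2^k>T/\varepsilon$.*

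*Proof.* Under any strategies, a diversion occurs with probability at most $\eta T<\varepsilon$. ∎

In our notation, the reduction of [4] has $S=1$ and escape probability $2^{v-n-4}$ at $v$. Its analysis gives the winner probability at least $\frac78\cdot\frac35=\frac{21}{40}$, so it has precision $n+9$.

**Payment schemes.** It will be convenient to describe some reductions without probabilities. A *payment scheme* has finitely many states, one of them initial, and reads letters from $[n]$. For each state and letter, it prescribes a finite game tree played by Eve and Adam. Each leaf specifies the next state and an integer that Adam pays to Eve. When run on an $n$-game, the scheme reads the successive vertices entered. It is one-sided if one player never moves in the trees.

**Property 2.** *Suppose that a payment scheme has $S$ states and payments of absolute value at most $\Lambda$, where $\Lambda\ge1$. Suppose that the winner of any $n$-game can ensure a total gain of at least $t-\Lambda$ after $t$ letters, for all $t$. Then there is a local reduction with memory $S$ and precision $2\log\Lambda+O(1)$. It is one-sided if the scheme is.*

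*Proof.* Use the trees as gadgets, and let $\rho=1/(2\Lambda)$. At a leaf with payment $\omega$, stop with probability $\rho$, and otherwise take the exit of the next state. On stopping, go to $\mathsf{win}$ with probability $\frac12+\frac{\omega}{2\Lambda}$, and otherwise to $\mathsf{lose}$.

The number $\tau$ of gadgets entered is geometric with mean $2\Lambda$. Fix the winner's strategy and any pure strategy of the opponent. Let $\omega_1,\omega_2,\dots$ be the winner's gains along the play that is never stopped. The winner's probability of winning is
$$\frac12+\frac{\rho}{2\Lambda}\sum_{t\ge1}(1-\rho)^{t-1}\omega_t=\frac12+\frac{\rho}{2\Lambda}\,\mathbb E[\omega_1+\dots+\omega_\tau]\ge\frac12+\frac1{4\Lambda}.$$
Apply Property 1. ∎

## 3 Lower bounds

Fix a local reduction with memory $S$ and precision $k$. We construct two random games. In the first, Adam owns every vertex but all cycles are even, so its value should be high. In the second, Eve owns every vertex but all cycles are odd, so its value should be low. If $S$ is too small, the first value will be at most the second.

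**Operators.** For $x\in[0,1]^Q$, let $M_v(x)(q)$ be the value of entry $q$ of $H_v$ when each exit $q'$ is worth $x(q')$. The map $M_v$ is monotone and nonexpansive: for any scalar $t\ge0$, if $x\le y+t$ then $M_v(x)\le M_v(y)+t$. If Eve does not move inside $H_v$, then each coordinate of $M_v$ is an infimum of affine functions, so $M_v$ is concave. Put
$$M_v^-=(1-\eta)M_v,\qquad M_v^+=M_v^-+\eta .$$

**Networks.** A *network* is a finite directed graph whose nodes are distinct vertices from $[n]$ and additional nodes called *junctions*. One junction is the *source*. Some junctions are *terminals* and have no successors; every other node has a successor. Every cycle must contain a vertex. A network is *even* if the largest vertex on every cycle is even, and *odd* if it is always odd. It suffices to check this on simple cycles.

Assign a vector in $[0,1]^Q$ to each terminal of a network $N$, and consider the following equations:

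- the vector at any other junction is the minimum of the vectors at its successors;
- the vector at a vertex $v$ is $M_v^-$ applied to that minimum.

After substituting for the junctions, we have a monotone contraction. The solution is therefore unique and is obtained by iteration. We write $N^-$ for the map from the terminal vectors to the vector at the source. We define $N^+$ in the same way, with maxima and $M_v^+$. Both maps are monotone and nonexpansive. If all $M_v$ are concave, then so is $N^-$.

**Correctors.** An *error* of a pair $(x,y)$ is a state $q$ with $x(q)>y(q)$. Let $\delta=1/(4n^2)$. All intervals below are subintervals of $[n]$, and all random objects have finite support.

An *$f$-corrector* on an interval is a random pair $(E,O)$ of networks with vertices in that interval. Each has a single terminal $\mathsf{out}$, the network $E$ is even, and $O$ is odd. We require that, for every fixed pair $(x,y)$ with fewer than $f$ errors,
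$$\mathbb P\big[E^-(x)\le O^+(y)\big]\ge1-\delta .$$
A single junction, serving as both source and terminal, gives a $1$-corrector with no vertices.

**Property 3.** *If some subinterval of $\{4,\dots,n\}$ carries an $f$-corrector, then $S\ge f$.*

*Proof.* Let $x$ and $y$ be the fixed points of $M_2^-$ and $M_1^+$. If $S<f$, then $E^-(x)\le O^+(y)$ for some outcome $(E,O)$.

In $E$, connect $\mathsf{out}$ to vertex $2$, put a loop on $2$, and connect vertex $3$ to the source. Bypass the junctions and give all vertices to Adam. Eve wins the resulting $n$-game, and the value of $(3,q_0)$ under $\mathfrak L^-$ is $E^-(x)(q_0)$. Hence $E^-(x)(q_0)>1/2$. Treating $O$ likewise, with a loop on $1$ and all vertices given to Eve, yields $O^+(y)(q_0)<1/2$. This is a contradiction. ∎

**Petals.** We build correctors from pieces that need only succeed with constant probability. An *$f$-petal* is a random pair of an even network $E$ and an odd network $O$, each with two terminals $\mathsf{back}$ and $\mathsf{out}$, satisfying two conditions.

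- Every path from the source to $\mathsf{back}$ contains a vertex. Its largest vertex is even in $E$ and odd in $O$.
- For every fixed $g\in[0,1]^Q$ and every fixed $(x,y)$ with fewer than $f$ errors, $\mathbb P[E^-(g,x)\le O^+(g,y)]\ge1/2$. Here the first argument is the vector at $\mathsf{back}$.

Once petals are closed into loops, the vector at $\mathsf{back}$ depends on their randomness. The next proof avoids this dependence by comparing with a vector chosen in advance. Let $w=\lceil4\ln(2S/\delta)\rceil$.

**Property 4.** *If $w$ disjoint subintervals of an interval carry $f$-petals, then the interval carries an $f$-corrector.*

*Proof.* Sample the petals $(E_i,O_i)$ independently. To form $E$, create a new source with an edge to the source of each $E_i$. Connect each $\mathsf{back}$ to the new source, and merge the terminals $\mathsf{out}$. Form $O$ likewise. A simple cycle either stays inside a petal or crosses a single petal from its source to $\mathsf{back}$. Hence $E$ is even and $O$ is odd.

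Fix $(x,y)$ with fewer than $f$ errors. For a vector $g$ and a state $q$, let $\kappa(g)(q)$ be the least $t\in[0,1]$ such that
$$\sum_{i}\mathbb P[E_i^-(g,x)(q)\le t]\ge w/4 .$$
The map $\kappa$ is monotone, so it has a fixed point $g^*$ by the Knaster–Tarski theorem. This vector is not random.

By minimality, $\sum_i\mathbb P[E_i^-(g^*,x)(q)<g^*(q)]<w/4$. The petal condition then gives
$$\sum_i\mathbb P[O_i^+(g^*,y)(q)\ge g^*(q)]\ge w/2-w/4=w/4 .$$
By independence and a union bound over the states, with probability at least $1-2Se^{-w/4}\ge1-\delta$ we have
$$\min_iE_i^-(g^*,x)\le g^*\le\max_iO_i^+(g^*,y).$$
The vector $E^-(x)$ is the unique fixed point of the monotone map $g\mapsto\min_iE_i^-(g,x)$. The first inequality and the Knaster–Tarski theorem give $E^-(x)\le g^*$. Similarly, $g^*\le O^+(y)$. ∎

**Arbitrary gadgets.** We now use correctors to build petals that tolerate $D$ times as many errors, where $D\ge2$ is an integer. The first construction has $k$ stages, each of which halves the gap between the two networks.

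**Property 5.** *If every interval of length $m$ carries an $f$-corrector, then every interval of length $k(m+10kD)$ carries a $Df$-petal.*

*Proof.* Place $k$ independent correctors $(E_i,O_i)$ on the lowest $km$ vertices. Above them choose $k$ disjoint *bands*, numbered in increasing order. Each band consists of $8kD+1$ consecutive vertices, the first and last being odd. In band $i$, choose an even vertex $e_i$ uniformly and independently.

Stage $i$ starts at $e_i$, which leads to the source of corrector $i$. The terminal of this corrector becomes a junction $z_i$. It has edges to $\mathsf{out}$, to $e_{i+1}$ if $i<k$, and to some odd vertices of band $i$: those below $e_i$ in $E$, and those above $e_i$ in $O$. These odd vertices lead to $\mathsf{back}$. The source of the petal leads to $e_1$.

Consider a path that reaches $\mathsf{back}$ from stage $i$. Its largest vertex is $e_i$ in $E$, and its final odd vertex in $O$. All cycles lie inside the correctors, so the parity conditions hold.

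Fix $g,x,y$, and let $B$ be the set of errors of $(x,y)$, with $|B|<Df$. Let $x_i$ and $y_i$ be the vectors at $e_i$ in the two networks, and put $x_{k+1}=1$ and $y_{k+1}=0$. Condition on the stages after $i$, and suppose that $x_{i+1}\le y_{i+1}+\Delta$, where $\Delta>0$. If $e_i=e$, the vectors at $z_i$ are
$$X_e=\min\Big(x,\ x_{i+1},\ \min_{o<e}M_o^-(g)\Big),\qquad Y_e=\max\Big(y,\ y_{i+1},\ \max_{o>e}M_o^+(g)\Big),$$
where $o$ ranges over the odd vertices of the band.

Say that $e$ *fails* at $q$ if $X_e(q)>Y_e(q)+\Delta/2$. This requires $q\in B$. Moreover, at most one $e$ fails at each $q$. Indeed, if $e<e'$, an odd vertex between them shows that $X_{e'}\le Y_e$. If both failed, then at $q$ we would have
$$x_{i+1}\ge X_e>Y_e+\Delta/2\ge X_{e'}+\Delta/2>Y_{e'}+\Delta\ge y_{i+1}+\Delta .$$

There are $4kD$ choices for $e_i$. Hence $e_i$ fails at $f$ or more states with probability at most $1/(4k)$. Otherwise, the pair $(\max(X_{e_i}-\Delta/2,0),\,Y_{e_i})$ has fewer than $f$ errors, and corrector $i$ is independent of it. By nonexpansiveness, with probability at least $1-\delta$,
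$$E_i^-(X_{e_i})\le O_i^+(Y_{e_i})+\Delta/2 .$$
Applying $M_{e_i}^-$ on the left and $M_{e_i}^+$ on the right gives $x_i\le y_i+\Delta/2-\eta$.

All stages succeed with probability at least $1-1/4-k\delta$, which is at least $1/2$ because $k\le n$. Starting from $\Delta=1$, we then obtain $x_1\le y_1+2^{-k}-\eta=y_1$. ∎

**Theorem 1.** *There is a constant $c>0$ such that, for large $n$, every local reduction for $n$-games with precision $k\le n^{1/10}$ satisfies*
$$\log S\ge\frac{c\log^2n}{\log(k\log n)} .$$
*In particular, for fixed $a\ge1$, memory at most $n^a$ requires precision $n^{\Omega(1/a)}$.*

*Proof.* We may assume $\log S\le\log^2n$, so that $w=O(\log^2n)$. Let $m_0=0$ and $m_{j+1}=wk(m_j+10kD)$. By Properties 4 and 5, every interval of length $m_r$ carries a $D^r$-corrector, and $m_r\le20kD(wk)^r$. Take
$$D=\lfloor n^{1/4}\rfloor,\qquad r=\Big\lfloor\frac{\log n}{2\log(wk)}\Big\rfloor\ge1 .$$
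Then $m_r\le20n^{0.85}\le n-3$, and Property 3 gives $S\ge D^r$. ∎

**One-sided gadgets.** The petal above contains $k$ correctors, which limits the depth of the recursion. For one-sided reductions, $O(\log D)$ correctors are enough. Roughly, a concave gadget can detect that one of two vertices exceeds a threshold only by using a new numerical scale for each threshold, and there are few scales.

**Property 6.** *Suppose that the reduction is one-sided. Let $L=\lceil\log(8D)\rceil$ and $K=32kD^2L$. If every interval of length $m$ carries an $f$-corrector, then every interval of length $(L+1)m+8LK$ carries a $Df$-petal.*

*Proof.* We may assume that all $M_v$ are concave. Otherwise they are all convex, and we use the operators $x\mapsto1-M_v(1-x)$ instead. This exchanges the roles of the two networks, and the argument below applies with the parities exchanged.

*Construction.* Place independent correctors $(E_j,O_j)$, for $0\le j\le L$, on the lowest vertices. Above them choose odd vertices $o_1<\dots<o_K$ and distinct even vertices $e_{j,t},e'_{j,t}$, for $j\in[L]$ and $0\le t\le K$. Arrange that $e_{j,t}$ and $e'_{j,t}$ lie below $o_\theta$ exactly when $t<\theta$. This takes at most $4L(K+1)\le8LK$ consecutive vertices.

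Choose $\theta\in[K]$ uniformly. The source leads to $o_\theta$, and then through corrector $0$ to a junction $z$. From $z$ there are $L$ *lanes*. Lane $j$ visits a vertex $e_{j,s}$, passes through corrector $j$ to a junction $z_j$, visits a vertex $e'_{j,t}$, and ends at $\mathsf{back}$. The junctions $z$ and $z_j$ also have edges to $\mathsf{out}$.

Each lane independently receives a uniformly random type, 1 or 2. The permitted indices are as follows.

| Network | First index | Second index |
|---|---|---|
| $O$ | $s<\theta$ | $t<\theta$ |
| $E$, type 1 | $s\ge\theta$ | any $t$ |
| $E$, type 2 | any $s$ | $t\ge\theta$ |

On a path from the source to $\mathsf{back}$, the largest vertex is $o_\theta$ in $O$, and an even vertex above $o_\theta$ in $E$.

*One lane.* Fix $g,x,y$, with error set $B$ and $|B|<Df$. For a lane $j$, define
$$u_t=\min_{t'\ge t}M^-_{e'_{j,t'}}(g),\qquad F_s(u)=M^-_{e_{j,s}}\big(E_j^-(\min(u,x))\big),\qquad G_s(u)=M^+_{e_{j,s}}\big(O_j^+(\max(u,y))\big).$$
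Then $0\le u_0\le\dots\le u_K\le1-\eta$, and each $F_s$ is concave. In $E$, the contribution of the lane to the minimum at $z$ is, according to its type,
$$\alpha_\theta=\min_{s\ge\theta}F_s(u_0)\qquad\text{or}\qquad\beta_\theta=\min_sF_s(u_\theta).$$
Let $\gamma_\theta$ be its contribution to the maximum at $z$ in $O$. It is nondecreasing in $\theta$, and $\gamma_{s+1}\ge G_s(u_s+\eta)$.

Put
$$\mu_t=\frac1f\sum_{q\in B}\log\frac{u_t(q)-u_0(q)+\eta}{\eta},\qquad\text{so that}\qquad0=\mu_0\le\dots\le\mu_K\le kD .$$
For $1\le s<t\le K$, let $\lambda=2^{\mu_s-\mu_t}$ and $\bar u=(1-\lambda)u_0+\lambda u_t$. If $\bar u(q)>u_s(q)+\eta$, then
$$\log\frac{u_t(q)-u_0(q)+\eta}{u_s(q)-u_0(q)+\eta}>\mu_t-\mu_s .$$
These logarithms are nonnegative and sum to $f(\mu_t-\mu_s)$ over $B$, so this happens at fewer than $f$ states of $B$. Therefore the pair $(\min(\bar u,x),\max(u_s+\eta,y))$ has fewer than $f$ errors.

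These pairs are not random. With probability at least $1-K^2\delta$, corrector $j$ succeeds on all of them; call the lane *sound* in that case. In a sound lane, $F_s(\bar u)+\eta\le G_s(u_s+\eta)$. Concavity then gives
$$(1-\lambda)\alpha_s+\lambda\beta_t+\eta\le\gamma_{s+1}\qquad(1\le s<t\le K).\tag{1}$$

*Few thresholds are bad.* Fix a sound lane and a state $q$, and read all vectors at $q$. Call $\theta$ *bad* if $\alpha_\theta>\gamma_\theta$ and $\beta_\theta>\gamma_\theta$. Let $\theta_1<\dots<\theta_N$ be the bad values. We claim that $N\le4kD$, and may assume $N\ge3$.

Put $d_i=\gamma_{\theta_{i+1}}-\gamma_{\theta_i}\ge0$. For $i\le N-2$, apply (1) with $s=\theta_i$ and $t=\theta_{i+2}$, and call the coefficient $\lambda_i$. We get
$$d_i\ge\eta+\lambda_i(d_i+d_{i+1})\ge\eta+2\lambda_i\sqrt{d_id_{i+1}} .$$
Thus $d_i\ge\eta$ and $d_i\ge4\lambda_i^2d_{i+1}$. Since $\sum_i(\mu_{\theta_{i+2}}-\mu_{\theta_i})\le2kD$, it follows that
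$$1\ge d_1\ge4^{N-3}\,2^{-4kD}\,d_{N-2}\ge4^{N-3}\,2^{-4kD-k}.$$
Hence $N\le2kD+k/2+3\le4kD$.

*Conclusion.* Condition on the correctors of the lanes, and suppose that all lanes are sound. States outside $B$ are not errors at $z$, because of the edge to $\mathsf{out}$. Fix $q\in B$. If $\theta$ is bad at $q$ for no lane, then each lane has a type that prevents an error at $q$. So $q$ is an error at $z$ with probability at most
$$4kDL/K+2^{-L}\le1/(4D).$$
By Markov's inequality, there are fewer than $f$ errors at $z$ with probability at least $3/4$. Corrector $0$ then removes them with probability at least $1-\delta$, and passing through $o_\theta$ preserves the inequality. The total probability of failure is at most $1/4+(LK^2+1)\delta$. This is at most $1/2$, since $8LK\le n$. ∎

**Theorem 2.** *There is a constant $c>0$ such that, for large $n$, every one-sided local reduction for $n$-games with precision $k\le n/\log^8n$ satisfies*
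$$\log S\ge\frac{c\log^2(n/k)}{\log\log n}.$$
*In particular, one-sided local reductions with polynomial memory require precision $n/2^{O(\sqrt{\log n\log\log n})}=n^{1-o(1)}$.*

*Proof.* Again assume $\log S\le\log^2n$. Let $R=n/k$, and take
$$D=\lfloor R^{1/8}\rfloor,\qquad r=\Big\lfloor\frac{\log R}{8\log\log n}\Big\rfloor\ge1 .$$
Properties 4 and 6 give $D^r$-correctors on intervals of length $m_r$, where $m_0=0$ and $m_{j+1}=w((L+1)m_j+8LK)$. For large $n$ we have $w(L+1)\le\log^4n$, and so
$$m_r\le16K\,(w(L+1))^r\le512\,L\,R^{-1/4}\,n .$$
Since $L=O(\log R)$ and $R\ge\log^8n$, this is at most $n-3$. Property 3 gives $S\ge D^r$. ∎

## 4 A reduction with bets

We now match Theorem 1. The construction has two parts. The first handles graphs with $b$ nodes without storing any priority, by letting the players bet on comparisons. The second stores two priorities and uses the first part to divide the size of one player's graph by $b$. Every statement in this section also holds with the players and parities exchanged.

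**Referees.** A *graph* now means a directed multigraph whose edges are labelled by letters from $[n]$. It is even or odd if the largest letter on each cycle has that parity.

A payment scheme is an *$(m,m')$-referee with debt $\Lambda\ge1$* if its payments have absolute value at most $\Lambda$ and the following hold.

- For every even graph with at most $m$ nodes, Eve has a strategy in the trees ensuring a gain of at least $t-\Lambda$ whenever the $t$ letters read so far label a walk in that graph.
- Adam has the same guarantee for every odd graph with at most $m'$ nodes.

The letters may depend on earlier moves. We call the player whose guarantee is being proved *honest*.

Suppose that the winner of an $n$-game follows a positional winning strategy, and label each edge with its target. The reachable graph then has the winner's parity. Thus Property 2 applies to every $(n,n)$-referee.

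There is a one-state $(1,m')$-referee with debt $2m'$: pay $1$ to Eve on each even letter, and $2m'$ to Adam on each odd letter. Indeed, an even graph with one node has only even letters, and a walk in an odd graph with $m'$ nodes never has $m'$ consecutive even letters.

**Structure of even graphs.** A graph on linearly ordered nodes is *monotone* if $u\ge u'\xrightarrow{p}v'\ge v$ implies $u\xrightarrow{p}v$. The first item below is standard [5, 11].

**Property 7.** *Let $G$ be an even graph with $m\ge2$ nodes.*

1. *One can order its nodes and add edges so as to obtain a monotone even graph.*
2. *There is a set $\Theta$ of at most $m$ thresholds, including $0$, with the following property. For every nonempty closed walk there is $\theta\in\Theta$ such that the walk has an even letter $\ge\theta$ and no odd letter $\ge\theta$.*

*Proof.* (1) Give the letter $p$ the weight $(-m)^p$. A simple cycle has positive weight if it is even, and negative weight if it is odd. Let $\varphi(v)$ be the least weight of a possibly empty walk ending at $v$. Order the nodes by $\varphi$, breaking ties arbitrarily. Include every edge $u\xrightarrow{p}v$ with $\varphi(v)\le\varphi(u)+(-m)^p$. The resulting graph contains $G$, is monotone, and has no negative cycle.

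(2) Consider the strongly connected components of the subgraph with letters at most $\theta$. Let $\Theta$ consist of $0$ and the at most $m-1$ values of $\theta$ at which this partition changes. Given a closed walk, take the least $\theta\ge0$ that puts all its nodes in one component. The largest letter of the walk is even and at least $\theta$. An odd letter $\ge\theta$ on the walk would close an odd cycle. ∎

We may therefore assume that the honest player's graph is monotone. That player can follow the word online, by starting at the highest node and always moving to the highest possible successor. By monotonicity, this walk stays at least as high as any other walk with the same labels. It thus exists whenever the word labels some walk.

**Waits.** Let $\mathcal R$ be an $(m,m')$-referee with debt $\Lambda$. A *wait for Eve over $\mathcal R$, with $z$ zones*, starts a fresh copy of $\mathcal R$. On each letter, Eve does one of three things:

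- she *passes* the letter to $\mathcal R$;
- she *skips* it and restarts $\mathcal R$, which is allowed at most $z-1$ times;
- she *calls* it, which is allowed only for even letters and ends the wait.

Suppose that Eve is honest, with a graph of $zm$ nodes, padded if necessary. She divides the nodes into $z$ consecutive zones of size $m$. She passes when her walk stays in its zone, skips when it moves to a lower zone, and calls when it moves to a higher zone. Such a call is legal: by monotonicity an upward edge yields a loop, so its letter is even. The *anchor* of the call is the lowest node of the zone entered.

**Property 8.** *An honest Eve with $zm$ nodes, or an honest Adam with $m'$ nodes, gains at least $t-2z\Lambda$ over the first $t$ letters of a wait. If Eve is honest, the factor from one of her calls to a later one, both included, labels a walk between their anchors.*

*Proof.* A wait contains at most $z$ runs of $\mathcal R$ and at most $z$ letters that are not passed. Each run reads a walk in one zone of Eve's graph, or a walk in Adam's graph. This gives the first claim.

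If a call uses the edge $u\xrightarrow{p}v$ and has anchor $c$, then $u<c\le v$. So $c\xrightarrow{p}v$ and $u\xrightarrow{p}c$ are edges too. Use the former at the start of the factor and the latter at its end. ∎

**Betting on priorities.** As in register games [14], Eve will cut the word into blocks and claim that the maximum of each block is even. Instead of storing a candidate maximum, the scheme pays a multiple of it to its owner. If a comparison is later disputed, the owner pays back the same multiple of the new letter. The sign of the balance settles the dispute.

**Property 9.** *Let $2m\le b\le n$. From an $(m,b)$-referee with $S$ states and debt $\Lambda$, one can construct a $(2m,b)$-referee with $b^{O(1)}S$ states and debt $n^{O(b^3)}\Lambda$.*

*Proof.* The scheme runs successive waits for Eve over the given referee, with two zones. Alongside them it runs *trials*. The first trial starts at the first call, and each later trial starts at the first call strictly after the end of the previous trial. The *blocks* of a trial are the factors from one call to the next, both included. A call shared by two blocks is processed once in each.

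*Rules.* Let $W=4n$ and $J=2b^3$. Each block begins without a *leader*. On a letter $p$, the player of its parity may *bid*; each player may do so at most $b$ times per block. If the other player is the leader, that player may *object*.

- If there is no objection, the bidder becomes the leader and receives $W^jp$, where this is the $j$th unopposed bid of the trial. We call $p$ the *leading letter*.
- If there is an objection, the leader pays $W^jp$, where $j$ is the index of the last unopposed bid. The trial ends.
- If a block ends and Eve is not the leader, Adam receives $W^{J+1}$ and the trial ends.
- If block number $b^2$ ends with Eve as leader, she receives $W^{J+1}$ and the trial ends.

We always have $j\le J$. No letter is stored, so these rules need only $b^{O(1)}$ states.

*Honest play.* Take $\Theta$ from Property 7 for the honest player's monotone graph; then $|\Theta|\le b$. The honest player bids on a letter of their parity when both of the following hold:

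- it exceeds the leading letter, if there is one;
- for some $\theta\in\Theta$, it is the first letter of that parity in the block to be at least $\theta$.

This makes at most $b$ bids per block. The honest player objects exactly when the new letter is smaller than the leading letter. Consequently, whoever objects, the objection and the $j$th bid together give the honest player at least $W^j$.

Call a block *decisive* if, for some $\theta\in\Theta$, it contains letters $\ge\theta$ and all of them have the honest player's parity. Suppose that such a block contains no objection. After its first letter $\ge\theta$, the honest player leads with a letter $\ge\theta$. Any later bid by the opponent would meet an objection. So the honest player is the leader at the end of the block.

If Eve is honest, all her calls have the same anchor. Every block labels a closed walk by Property 8, and is therefore decisive.

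If Adam is honest, then among any $b^2$ consecutive blocks one is decisive. To see this, associate two things with each of their $b^2+1$ calls: Adam's node just before the call, and the number of thresholds not exceeding the called letter. Both take at most $b$ values, so two calls agree on both. The factor from the first of these calls up to, but excluding, the second labels a closed walk. For some $\theta\in\Theta$, this factor has an odd letter $\ge\theta$ and no even letter $\ge\theta$. The first called letter is even, hence below $\theta$, and so the second is below $\theta$ too. The block containing that odd letter is decisive.

Thus the final payment $W^{J+1}$ never goes to the honest player's opponent. Every completed trial gives the honest player at least
$$W^j-n\sum_{1\le i<j}W^i\ge W^j/2\ge1$$
for some $1\le j\le J+1$. An unfinished trial costs at most $W^{J+1}/2$.

*Accounting.* Multiply all payments in trials by $A=4\Lambda(b^2+1)$. Each call belongs to exactly one trial. So when $N$ trials have been completed, at most $(b^2+1)(N+1)$ waits have begun. By Property 8, the honest player's gain after $t$ letters is at least
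$$t-A(N+1)+A(N-W^{J+1}/2)\ge t-AW^{J+1}.$$
The payment on a single letter has absolute value at most $2AW^{J+1}$, which we take as the debt. ∎

Let $b$ be a power of two with $2\le b\le n$. Starting from the $(1,b)$-referee and applying Property 9 a total of $\log b$ times, we obtain a $(b,b)$-referee $\mathcal C$. Its number of states and its debt satisfy
$$S_{\mathcal C}=b^{O(\log b)},\qquad\log\Lambda_{\mathcal C}=O(b^3\log b\log n).$$

**Peaks.** To use $\mathcal C$ on larger graphs, we need a summary of the word that labels a walk in a small graph, whichever player is honest. The two players' calls give two interleaved factorisations of the word. Local maxima provide a summary that is valid for both.

**Property 10.** *Suppose that we have an $(m,bm')$-referee and a $(bm,m')$-referee, each with at most $S$ states and with debt $\Lambda$. Then there is a $(bm,bm')$-referee with $O(bn^2S_{\mathcal C}S)$ states and debt $16nb\Lambda_{\mathcal C}\Lambda$.*

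*Proof.* Alternate waits for Eve over the first referee with waits for Adam over the second, all with $b$ zones. Let $\sigma_i$ be the largest letter from call $i$ to call $i+1$, both included. An index $i\ge2$ is a *peak* if $\sigma_{i-1}\le\sigma_i\ge\sigma_{i+1}$ and $i-1$ is not a peak. When $i$ is found to be a peak, which happens at call $i+2$, feed $\sigma_i$ to a single continuing run of $\mathcal C$. Detecting peaks requires storing two letters and a constant number of bits.

*The summary is a walk.* Define a graph $G'$ on the honest player's possible anchors. It has an edge $c\xrightarrow{p}c'$ whenever some nonempty walk from $c$ to $c'$ has largest letter $p$. This graph has at most $b$ nodes and has the honest player's parity. We claim that the letters fed to $\mathcal C$ label a walk in $G'$.

The honest player makes every second call. These calls group the indices into consecutive pairs. Peaks are not adjacent, so they lie in different pairs, and each peak is maximal in its pair.

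Between consecutive peaks $i<i'$, no term exceeds both $\sigma_i$ and $\sigma_{i'}$. Otherwise, a largest such term would have index at least $i+2$ and would itself be a peak. Attach all the pairs lying between those of $i$ and $i'$ to the peak with the larger letter, breaking ties arbitrarily. This yields consecutive groups of pairs whose maxima are exactly the letters fed to $\mathcal C$. By Property 8, they form a walk in $G'$.

*Peaks are frequent.* A sequence over $[n]$ with no interior weak local maximum consists of a strictly decreasing part followed by a strictly increasing part. Its length is thus at most $2n$. If $i$ is a weak local maximum, then $i$ or $i-1$ is a peak. Hence any $2n+1$ consecutive terms contain a peak. When $N$ letters have been fed to $\mathcal C$, at most $4n(N+1)$ waits have begun.

*Accounting.* Multiply the payments of $\mathcal C$ by $A=8nb\Lambda$. By Property 8, the honest player gains at least
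$$t-A(N+1)+A(N-\Lambda_{\mathcal C})\ge t-2A\Lambda_{\mathcal C}.$$
Individual payments are also bounded by $2A\Lambda_{\mathcal C}$. ∎

**Theorem 3.** *For every power of two $b$ with $2\le b\le n$, there is a local reduction for $n$-games with precision $O(b^3\log^2n)$ and memory*
$$n^{O(\log n/\log b\,+\,\log b)}.$$

*Proof.* Let $h=\lceil\log n/\log b\rceil$. Construct $(b^i,b^j)$-referees for $0\le i,j\le h$ by induction on $i+j$. Use a one-state referee if $i=0$ or $j=0$, and Property 10 otherwise. The recursion has depth at most $2h$. Each step adds $O(\log n+\log^2b)$ to the logarithm of the number of states, and $O(b^3\log b\log n)$ to the logarithm of the debt. Apply Property 2 to the $(b^h,b^h)$-referee. ∎

**Theorem 4 (Memory and precision).** *For large $n$ and $\log^3n\le k\le2^{\sqrt{\log n}}$, the least memory of a local reduction for $n$-games with precision $k$ is $n^{\Theta(\log n/\log k)}$.*

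*Proof.* The lower bound is Theorem 1. For the upper bound, apply Theorem 3 with the largest power of two $b\le k^{1/10}$. The precision is $O(k^{3/10+2/3})$, which is at most $k$ for large $n$. Moreover, $\log b\le\log n/\log b$. ∎

## 5 Other reductions from parity games

We first transfer the lower bounds to deterministic targets, and then compare them with earlier work.

### 5.1 Weights and priorities

Running a payment scheme on an $n$-game produces a mean-payoff game. We call the scheme a *local reduction to mean-payoff games* if Eve can ensure a nonnegative mean payoff exactly when she wins the $n$-game. Labelling the leaves with priorities instead of payments defines *local reductions to parity games* in the same way.

**Theorem 5.** *Fix $a\ge1$, and consider local reductions from $n$-games with at most $n^a$ states. A reduction to mean-payoff games needs payments with $n^{\Omega(1/a)}$ bits. A reduction to parity games needs $n^{\Omega(1/a)}$ priorities. For one-sided reductions, both bounds become $n^{1-o(1)}$.*

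*Proof.* Let $N=nS$, and suppose that the payments have absolute value at most $P$. By positional determinacy [9], the winner can ensure that every reachable cycle has total payment at least $0$ if the winner is Eve, and at most $-1$ if it is Adam.

Replace each payment $\omega$ by $2N\omega+1$. A cycle of $\ell\le N$ letters now gives the winner at least $\ell$. Every finite play decomposes into such cycles and fewer than $N$ further letters. Hence Property 2 applies with $\Lambda=2N^2P+2N$, and gives precision $O(\log(NP))$.

A reduction to parity games with priorities in $[d]$ becomes a reduction to mean-payoff games when $p$ is replaced by $(-N)^p$, as in [12]. This gives precision $O(d\log N)$. In both cases, apply Theorems 1 and 2. ∎

### 5.2 Related work

**Reductions without memory.** Berthon, Katoen and Zhou [1] extend the gadget of [4] to stochastic parity games. Loho, Maat and Skomra [15, Theorem 2.10] show that reproducing the parities of all cycles of a graph by signs of weight sums can require exponential weights. Their proof uses a Fibonacci-type growth of differences, and the count of bad thresholds in Property 6 is in the same spirit. Their setting keeps the graph unchanged. Ours allows memory, randomness and new choices, and asks only that the winner be preserved.

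**Separating automata.** Czerwiński et al. [8] prove a bound of $n^{\Omega(\log n)}$ states for nondeterministic safety automata, with linearly many priorities. Their automata must reject all words won by Adam, including words that come from no small odd graph. Kozachinskiy and Vyalyi [13] drop this requirement and obtain lower bounds for deterministic automata that decide within $O(n^{5/4})$ steps.

Our exponent is smaller than that of [8] by at least a factor of order $\log\log n$. On the other hand, our bounds need neither restriction, and they cover randomness and alternation. They also remain superpolynomial for numbers far beyond the quasi-polynomial range. That is the main difference: simulating a $k$-bit number by states costs a factor $2^k$, so a quasi-polynomial state bound gives no information this way once $k$ is much larger than $\log^2n$.

Our upper bound borrows monotone graphs from [5, 11] and player-declared blocks from Lehtinen [14]. It follows Parys [16] in keeping a separate size bound for each player. We do not know of earlier uses of the bets or of the common summary by peaks.

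**Scope and open questions.** Some restriction such as locality is necessary, since an unrestricted reduction may solve the game first. Following work of OpenAI, this can now be done in polynomial time; see [6]. Our lower bounds concern a uniform translation of the winning condition, and do not apply to gadgets that depend on the edges or the owners. They also leave open whether short plays are possible at the price of values exponentially close to $1/2$.

We have not determined the least memory for $k>2^{\sqrt{\log n}}$. In particular, we do not know whether, for every $\varepsilon>0$, some local reduction has polynomial memory and precision $n^\varepsilon$. By Theorem 2, for $\varepsilon<1$ such a reduction would have to give new choices to both players.
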